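# CAN TWO RUNS AGREE ON THE COORDINATES? SHARP LIMITS FOR NORMALIZING THE iVAE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The normalized iVAE determines its latent coordinates up to permutation and sign, and sorting by skewness has been proposed to remove that ambiguity. We ask how well any such rule can work: with what probability can it make two independent runs choose the same labeling, in the worst case over well-specified models? Take $m$ latents with symmetric ranges and $r+1$ auxiliary values, and put $D=mr-m(m+1)/2$. We prove that the answer is $(1+o(1))/D$ as $m\to\infty$ with $\log r=o(m)$. For the standard design with $m+1$ auxiliary values it is $(2+o(1))/m^2$. An explicit rule attains this rate, whereas the skewness rule falls to chance, $1/(2^m m!)$. The converse holds at every sample size. It rests on a Borsuk–Ulam theorem for targets with small stabilizers, proved with chain complexes that act as spheres over an extension field. The same theorem determines the asymptotic size of the smallest continuous weighted frame for $m$ distinct points in $\mathbb R^d$: it is $(1-o(1))\,m(d-1)$ when $\log d=o(m)$.

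## 1 INTRODUCTION

The identifiable VAE (Khemakhem et al., 2020) recovers latent variables only up to a group. Anonymous (2026) determine this group for the normalized model with scalar statistics: it consists of the signed permutations that preserve the range. They then recover individual coordinates by making every skewness positive and sorting, provided the skewnesses are nonzero and distinct in absolute value.

The proviso looks like a defect of the third moment. Under the variability assumption no nontrivial signed permutation preserves the joint law of the latents and the auxiliary variable, so the data always distinguish the labelings from one another. This raises a question: *is there a better normalization that makes independent runs agree on every model, and if not, how much agreement can be guaranteed?*

**A two-coordinate example.** With two latents and three auxiliary values, the natural-parameter contrasts form a $2\times2$ matrix. Let it be the rotation by $\theta$. As $\theta$ moves from $0$ to $\pi/2$, the model stays perfectly conditioned and arrives at a relabeled copy of itself. Any rule must therefore change its choice along the way, and at some $\theta$ two runs agree with probability at most $1/2$. This value is attainable, although there are eight labelings. Table 1 shows what happens in higher dimension.

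Table 1: Reciprocal of the agreement probability with $m+1$ auxiliary values (Theorem 2).

| $m$ | Chance | Attained by our rule | No rule goes below |
|---|---|---|---|
| 2 | 8 | 2 | 2 |
| 10 | $3.7\cdot10^{9}$ | 46 | 16 |
| 32 | $1.1\cdot10^{45}$ | 497 | 256 |
| 128 | $1.3\cdot10^{254}$ | 8129 | 6605 |

**Contributions.**

1. *A measure of agreement, and the worst case of skewness* (Sections 2 and 3). Even with unlimited data, the skewness rule guarantees no more than a random labeling.
2. *A rule for every model* (Section 4). Sorting along the best of $D+1$ fixed directions guarantees agreement $1/(D+1)$.
3. *A matching converse* (Section 5). No rule improves the leading term. This is the main technical result.
4. *Other settings* (Section 6). We treat one-sided ranges, learners that use raw observations, linear ICA, and weighted frames.

**Scope.** The guarantees are worst-case, and the runs share neither data nor random seeds. Except in Theorem 11, each run is handed an exact fit, so that only the choice of labeling is at issue.

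## 2 Normalization rules and their agreement

**Latent laws.** We use the chart-pinned model of Anonymous (2026) and identify $Z$ with its statistic $T(Z)$. Thus $Z$ lies in a product $Y=\prod_{i=1}^mY_i$ of open intervals, and $S$ takes each value in $\{0,\dots,r\}$ with positive probability. Let $\mathcal P$ be the set of laws of $(Z,S)$ with the following three properties.

- The conditional densities are $p(z\mid s)\propto\prod_iQ_i(z_i)e^{\lambda_i(s)z_i}$, with $Q_i>0$ on $Y_i$.
- Every $Z_i$ has mean $0$ and variance $1$.
- The *contrast matrix* $\Lambda_P\in\mathbb R^{m\times r}$, whose columns are $\lambda(s)-\lambda(0)$, has rank $m$.

We assume $\mathcal P\ne\emptyset$, so $r\ge m$, and we give $\mathcal P$ the total variation topology.

Let $B_m$ be the group of signed permutation matrices and $G=\{g\in B_m:gY=Y\}$. Write $g\cdot P$ for the law of $(gZ,S)$. Since $\Lambda_{g\cdot P}=g\Lambda_P$, this action is free. We call the range *symmetric* if $Y_i=-Y_i$ for every $i$. The main examples are $\mathbb R^m$ and $(-b,b)^m$, where $G=B_m$.

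**Rules.** As in Theorem 9 of Anonymous (2026), training returns the latents under an unknown relabeling $g_0\in G$. A *rule* $R$ is a measurable, possibly randomized, map from $n$ independent draws of $(g_0Z,S)$ to an element $\hat g\in G$. The *labeling* of the run is $\hat gg_0$.

**Definition 1 (Agreement).** *Run $R$ twice independently, with initial relabelings $g_0$ and $g_0'$. Set*
$$\operatorname{agr}_n(R,P)=\min_{g_0,g_0'}\Pr(\hat gg_0=\hat g'g_0'),\qquad A(Y,r)=\inf_{\mathcal K}\ \sup_{n,R}\ \inf_{P\in\mathcal K}\operatorname{agr}_n(R,P),$$
*where $\mathcal K$ ranges over the nonempty compact subsets of $\mathcal P$.*

The sample size and the rule are chosen after the compact family. Failures caused by weak variability or scarce data therefore do not count. Put
$$D=mr-\frac{m(m+1)}2,\qquad L(m,r)=\min\{k\ge1:\ k+(r-1)\lfloor\log_2k\rfloor\ge D+1\}.$$

**Theorem 2 (Optimal agreement).** *For every symmetric range,*
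$$\frac1{D+1}\ \le\ A(Y,r)\ \le\ \frac1{L(m,r)},\qquad\text{and}\qquad L(m,r)\ \ge\ (D+1)\Big(1-\frac{2\log_2(mr)}m\Big).$$
*Hence $A(Y,r)=(1+o(1))/D$ when $m\to\infty$ and $\log r=o(m)$. In particular, $A(Y,m)=(2+o(1))/m^2$.*

The two bounds on $A$ are the subjects of Sections 4 and 5. The estimate for $L$ follows from $L\le D+1\le mr$ and $r-1\le2D/m$. Some restriction on $r$ is needed for the asymptotic formula, because a random labeling always gives $A\ge1/|G|$.

If the $Y_i$ are distinct symmetric intervals, then $G$ contains only sign changes, and the theorem is unchanged. To leading order, choosing the signs alone is as hard as choosing both signs and order.

## 3 Why skewness is not enough

Let $V=V_{m,r}=\{U\in\mathbb R^{m\times r}:UU^\top=I_m\}$ be the Stiefel manifold. It is compact and has dimension $D$. One family indexed by $V$ serves for all our negative results on the iVAE.

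**Lemma 3 (Test family).** *Suppose the $Y_i$ are all symmetric or all equal. There is a continuous map $\Lambda\mapsto P_\Lambda$ from the $m\times r$ matrices of rank $m$ to $\mathcal P$ such that $P_\Lambda$ has contrast matrix $\Lambda$ and $P_{g\Lambda}=g\cdot P_\Lambda$ for all $g\in G$. No coordinate of $P_\Lambda$ is conditionally Gaussian.*

The last property shows that these models satisfy the strong-identifiability assumption (A4) of Anonymous (2026). Indeed, by the Darmois–Skitovich theorem, an invertible affine map that sends independent non-Gaussian coordinates to independent coordinates is monomial. Apply this conditionally on $S=0$.

**Proposition 4 (Skewness falls to chance).** *Let $Y=\mathbb R^m$ or $(-b,b)^m$. Let $R$ make all empirical skewnesses positive and sort them. For every $U\in V$,*
$$\lim_{\tau\downarrow0}\ \lim_{n\to\infty}\operatorname{agr}_n(R,P_{\tau U})=\frac1{2^mm!}.$$

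The sample size tends to infinity first, so the failure is not caused by a lack of data. Both proofs are in Appendix A.

## 4 A rule for every model

The $m^2$ hyperplanes $y_i=0$ and $y_i=\pm y_j$ cut $\mathbb R^m$ into open chambers, which $B_m$ permutes simply transitively. Let $\mu(y)$ be the distance from $y$ to the union of these hyperplanes. This function is $1$-Lipschitz and $B_m$-invariant.

Fix a union $W$ of chambers, one from each $G$-orbit. When $\mu(y)>0$, let $\operatorname{lab}(y)$ be the unique $g\in G$ with $gy\in W$. For $G=B_m$ we can take this to be the element that makes the entries of $y$ positive and decreasing.

**Lemma 5 (Probes).** *For almost every choice of $D+1$ unit vectors $v_l\in\mathbb R^r$,*
$$\gamma:=\min_{U\in V}\ \max_l\ \mu(Uv_l)>0.$$
*With $2mr$ independent uniform unit vectors instead, $\gamma\ge1/(24m^4r)$ with probability at least $1-2^{-mr}$.*

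**The probe rule.** Fix $D+1$ probes with $\gamma>0$, once and for all. Given a sample, proceed as follows.

1. Estimate the contrast matrix by multinomial logistic regression of $S$ on the fitted latents. Call the result $\hat\Lambda$.
2. Form $\hat U=(\hat\Lambda\hat\Lambda^\top)^{-1/2}\hat\Lambda\in V$.
3. Take the first $l$ that maximizes $\mu(\hat Uv_l)$, and return $\operatorname{lab}(\hat Uv_l)$.

If the regression has no unique solution, or if $\hat\Lambda$ has rank less than $m$, return the identity.

**Theorem 6 (Guarantee).** *For every range $Y$ and every compact $\mathcal K\subset\mathcal P$, the probe rule satisfies*
$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal K}\operatorname{agr}_n(R,P)\ge\frac1{D+1}.$$

Two runs may select different probes. However, once the error in $\hat U$ is below $\gamma$, a selected probe always returns its population labeling, so only $D+1$ outputs remain possible (Appendix B). With $2mr$ probes, the same argument gives agreement $1/(2mr)$ and needs only inverse-polynomial accuracy in $\hat U$. The idea of sorting along several generic directions comes from Dym et al. (2024).

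## 5 Why no rule does much better

### 5.1 What the classical argument gives

Call an open set $\mathcal N\subset\mathcal P$ a *stable normalization* if it meets each $G$-orbit at most once. On a symmetric cube, the set of laws with positive, strictly decreasing skewnesses is an example.

**Proposition 7 (Counting normalizations).** *For a symmetric range, the least number of stable normalizations that together meet every orbit is exactly $D+1$.*

This is an instance of the cohomological bound of Schwarz (1966), and it does not bound agreement. For $m=1$, it says that $r$ normalizations are needed, yet a coin flip gives agreement $1/2$ for every $r$.

The reason is that a general rule can hesitate over a set of labelings that is itself symmetric. The group does not act freely on the space of such hesitations, whereas Schwarz's argument needs a free action. The stabilizers are small, however: a set of $k$ labelings is preserved by at most $k$ sign changes. The next theorem bounds what small stabilizers can gain.

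### 5.2 A Borsuk–Ulam theorem with small stabilizers

Let $E=(\mathbb Z/p)^a$, and take cohomology with coefficients in $\mathbb F_p$. For $p=2$, the ring $H^*(E)$ is polynomial on classes $z_1,\dots,z_a$ of degree $1$. For odd $p$, it is an exterior algebra on $a$ classes of degree $1$, tensored with the polynomial ring on their Bocksteins $z_1,\dots,z_a$, which have degree $2$.

A free $E$-manifold $M$ has a characteristic homomorphism $H^*(E)\to H^*(M/E)$. The *rank* of a subgroup $H\le E$ is $\log_p|H|$.

**Theorem 8 (Small stabilizers).** *Suppose the characteristic homomorphism of $M$ is nonzero in degree $N$ and kills $z_1^e,\dots,z_a^e$, where $e\ge1$. Put $q=\deg z_1^e$. Let $E$ act simplicially on a finite complex $\Sigma$, so that the setwise stabilizer of each simplex has rank at most $j$. If a continuous equivariant map $M\to\Sigma$ exists, then*
$$\dim\Sigma\ \ge\ N-j(q-1).$$

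The inequality is sharp. For $p=2$, equality holds for the projection $(S^t)^a\to(S^t)^{a-j}$ between products of antipodal spheres.

To see the idea, suppose $M$ also mapped to a product of $j$ spheres of dimension $q-1$ on which every stabilizer of $\Sigma$ acted freely. Multiplying $\Sigma$ by these spheres would give a free target, and the classical argument would apply. Such spheres need not exist. Their algebraic counterparts do, once the coefficient field is enlarged: they are the fibers of $j$ generic linear combinations of the $z_i^e$. Appendix C gives the proof.

**Lemma 9 (A model with no likely labeling).** *Let $E=\{\pm1\}^m$ act on $V$ by changing the signs of rows, and let $\Omega$ be a finite free $E$-set. Let $w:V\to[0,1]^\Omega$ be continuous, with $\sum_\omega w_\omega\le1$ and $w_{h\omega}(hU)=w_\omega(U)$ for $h\in E$. Then some $U\in V$ has*
$$\max_\omega w_\omega(U)\le1/L(m,r).$$

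Applying the lemma to the distribution of a run's labeling under $P_U$ gives the upper bound in Theorem 2 (Appendix D). All singular values of the contrast matrices in this family equal one.

## 6 Other ranges, raw data, and other families

A one-sided range identifies the signs (Anonymous, 2026, Theorem 6). If all coordinates have the same such range, the asymptotic agreement improves by at most a constant factor.

**Theorem 10 (One-sided ranges).** *Let $m\ge2$ and $Y=J^m$ with $J\ne-J$, so that $G=S_m$. Then*
$$\frac1{D+1}\le A(Y,r)\le\frac1{L(\lfloor m/2\rfloor,\ r-\lceil m/2\rceil)}.$$
*The right side is at most $(4+o(1))/D$ when $m\to\infty$ and $\log r=o(m)$.*

One might instead try to break the symmetry during training, using the observations or the decoder. The converse survives this.

**Theorem 11 (Arbitrary learners).** *Let the range be symmetric and $(Z,S)\sim P_U$, with $U\in V$. Let $X=U^\top Z+\sigma\xi$, where $\xi$ is independent standard Gaussian noise. Assume $\sigma>0$, or $\sigma=0$ and $r=m$. For every $n$ and every randomized estimator $\hat U$ based on $n$ draws of $(X,S)$, there is a $U\in V$ such that*
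$$\Pr\big(\|\hat U-gU\|_{\rm op}\le\tfrac12\big)\le1/L(m,r)\qquad\text{for all }g\in G.$$

**Linear ICA.** The proof also applies without $S$ to $X=U^\top Z$, where $U\in O(m)$ and the sources are independent with a common symmetric non-Gaussian density. Conversely, step 3 of the probe rule can follow any orthogonal-matrix estimator that is uniformly consistent up to $B_m$. The optimal agreement for whitened linear ICA is therefore also $(2+o(1))/m^2$.

**Weighted frames.** Let $\operatorname{Conf}(m,d)$ be the space of $m$ distinct labeled points in $\mathbb R^d$. Let $f(m,d)$ be the least $k$ for which there is a continuous $S_m$-equivariant map from this space to the probability measures on $S_m$ with at most $k$ atoms. This is the least size of a robust weighted frame on distinct points, in the sense of Dym et al. (2024). Their Table 1 gives the upper bound $(m-1)d$. Their lower bound is $m/2$, and is stated for frames defined on all point clouds.

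**Theorem 12 (Size of weighted frames).** *If $d\ge2$, $m\to\infty$ and $\log d=o(m)$, then $f(m,d)=(1-o(1))\,m(d-1)$.*

By restriction, the lower bound also holds for frames on all point clouds. The proofs for this section are in Appendix E.

## 7 Related work, limitations, and conclusion

Xi & Bloem-Reddy (2023) remove the iVAE ambiguity by freezing the priors, so that runs share a latent law. In our setting each run learns that law. Hamilton et al. (2007) and Gao (2026) study singularities created by normalizations in econometrics.

Agreement between independent runs is the subject of global stability and list replicability (Chase et al., 2023; Dixon et al., 2023). The passage from a likely output to a short list in Lemma 9 follows Chase et al. In that literature the whole estimate must be reproduced, and a dimension bound already arises inside a small ball of parameters. Here only the labeling must be reproduced, and small balls present no obstruction.

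The least size of a continuously varying list is, up to a shift by one, the analog sectional category of Knudsen & Weinberger (2024a); see also Dranishnikov & Jauhari (2024). For classifying spaces of finite groups it is essentially proportional to the order of the largest Sylow subgroup (Knudsen & Weinberger, 2024b). That is the limit of unboundedly many auxiliary values, and it gives no lower bound in our regime.

Fadell & Husseini (1988) and Chan et al. (2020) prove Borsuk–Ulam theorems for maps from Stiefel manifolds to representations. The complexes in Appendix C are those of Benson & Carlson (1987), and enlarging the field to reach generic position is standard in modular representation theory (Carlson, 1983). To our knowledge, Theorem 8 and the lower bounds on list size derived from it are new.

**Limitations.** We determine the leading term only, and the two bounds are far apart for some small $m$. For one-sided ranges a factor of up to four remains. The hard model depends on the rule and on $n$, so the converse says nothing about typical data. If the runs may share a random probe drawn independently of the model, their agreement tends to one.

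**Conclusion.** Each identifiable iVAE has a stable normalization that works near it, but in general no single one works everywhere. With symmetric ranges and $m+1$ auxiliary values, the best possible guarantee that two runs name their coordinates alike is asymptotic to $2/m^2$. A logistic regression followed by a sort achieves it.

## A Proofs for Section 3

*Proof of Lemma 3.* Choose positive densities $\rho_i$ on $Y_i$ with mean $0$ and variance $1$, even on symmetric intervals and equal on equal intervals. They exist because $\mathcal P\ne\emptyset$. When $Y_i=\mathbb R$, take $\rho_i(t)\propto e^{-\beta t^4}$ with the appropriate $\beta>0$.

Fix one such $\rho$. For $u,c\in\mathbb R^r$, set $u_0=c_0=0$ and
$$\Phi_u(c)=\int\log\Big(\sum_{s=0}^re^{u_st+c_s}\Big)\rho(t)\,dt-\frac1{r+1}\sum_{s=0}^rc_s.$$
Its Hessian in $c$ is positive definite, and $\Phi_u(c)\ge\|c\|_\infty/(r+1)-\|u\|_\infty$. It therefore has a unique minimizer $c(u)$, which is continuous in $u$ by the implicit function theorem. Define
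$$p_u(t\mid s)=(r+1)\,\rho(t)\,\frac{e^{u_st+c_s(u)}}{\sum_{s'}e^{u_{s'}t+c_{s'}(u)}}.$$
The first-order conditions say that each $p_u(\cdot\mid s)$ integrates to one. These densities form an exponential family with natural parameters $u_s$, and their average over $s$ is $\rho$. If $\rho$ is even, then $\Phi_{-u}=\Phi_u$, so $p_{-u}(t\mid s)=p_u(-t\mid s)$.

Under $P_\Lambda$, let $S$ be uniform. Given $S=s$, draw the $Z_i$ independently from $p_u(\cdot\mid s)$, taking $\rho=\rho_i$ and $u$ equal to row $i$ of $\Lambda$. The moment conditions, the contrast matrix and equivariance follow from the preceding paragraph. Continuity follows from Scheffé's lemma. Finally, $p_u\le(r+1)\rho$, so each conditional law has either restricted support or tails lighter than any Gaussian. □

*Proof of Proposition 4.* Each $Z_i$ has the same even density $\rho$, with all moments finite. By the delta method, $\sqrt n$ times the vector of empirical skewnesses converges in law to $N(0,\Gamma_\tau)$, where $\Gamma_\tau$ is the covariance matrix of $(Z_i^3-3Z_i)_i$.

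As $\tau\to0$, the density of $Z$ tends to $\prod_i\rho(z_i)$, and it is bounded by $(r+1)^m$ times that product. Hence $\Gamma_\tau$ tends to a positive multiple of the identity. The labeling records the chamber containing the skewness vector. In the iterated limit all $2^mm!$ chambers are equally likely, and the two runs are independent. □

## B Proofs for Section 4

*Proof of Lemma 5.* For each $l$, choose a unit normal $\nu_l$ to one of the $m^2$ hyperplanes. Since $U^\top\nu_l\ne0$, the set
$$\{(U,v_0,\dots,v_D)\in V\times(\mathbb R^r)^{D+1}:\ \langle\nu_l,Uv_l\rangle=0\text{ for all }l\}$$
is a vector bundle over $V$. Its total dimension is $D+(D+1)(r-1)=(D+1)r-1$, so its projection to $(\mathbb R^r)^{D+1}$ is null.

Outside the finitely many null sets obtained in this way, $\max_l\mu(Uv_l)>0$ for every $U$. This property survives rescaling the probes to unit length. Compactness of $V$ then gives $\gamma>0$.

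For the second statement, put $t=1/(24m^4r)$. A coordinate of a uniform unit vector lies in $[-x,x]$ with probability at most $\sqrt r\,x$. Thus $\Pr(\mu(Uv)\le2t)\le2m^2\sqrt r\,t$ for fixed $U$. By the volume bound, $V$ has a $t$-net in operator norm of size at most $(3/t)^{mr}$. The probability that some net point has all $2mr$ margins at most $2t$ is at most
$$(3/t)^{mr}(2m^2\sqrt r\,t)^{2mr}=(12m^4rt)^{mr}=2^{-mr}.$$
Otherwise $\gamma\ge t$, because $\mu$ is $1$-Lipschitz. □

**Lemma 13 (Consistency).** *Let $P_n\to P$ in $\mathcal P$. Then $\Lambda_{P_n}\to\Lambda_P$. The logistic estimate from $n$ draws of $P_n$ exists and is unique with probability tending to one, and it converges to $\Lambda_P$ in probability.*

*Proof.* By Bayes' rule, the law of $S$ given $Z$ is multinomial logistic with slope matrix $\Lambda_P$. Let $\theta$ collect the slopes and intercepts. The logistic loss $\ell_\theta(z,s)$ is convex in $\theta$ and bounded by $C_\theta(1+|z|)$. Its $P$-expectation has the true parameter as its unique minimizer, by Gibbs' inequality and because $Z$ has a density.

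Since $\mathbb E|Z|^2=m$ throughout $\mathcal P$, uniform integrability gives $\mathbb E_{P_n}\ell_\theta\to\mathbb E_P\ell_\theta$. By Chebyshev's inequality, the empirical loss converges in probability to the same limit.

If convex functions converge pointwise in probability to a function with a unique minimizer, then their minimizers exist with probability tending to one and converge to it (Newey & McFadden, 1994, Theorem 2.7). Apply this to the population losses and to the empirical losses. The empirical loss is strictly convex once the sample affinely spans $\mathbb R^m$, which gives uniqueness. □

*Proof of Theorem 6.* If the claim fails, compactness gives a subsequence of sample sizes and laws $P_n\to P$ along which the agreement stays a fixed amount below $1/(D+1)$. Put $U=U(P):=(\Lambda_P\Lambda_P^\top)^{-1/2}\Lambda_P$.

Compute $\hat U$ from the sample before relabeling. By Lemma 13, the event $\mathcal G=\{\|\hat U-U\|_{\rm op}<\gamma\}$ has probability tending to one. Relabeling the sample by $g_0$ replaces $\hat U$ by $g_0\hat U$. This leaves the selected index $l$ unchanged, and $\operatorname{lab}(g_0y)g_0=\operatorname{lab}(y)$. On $\mathcal G$, the labeling of the run is therefore $\operatorname{lab}(\hat Uv_l)$, whatever $g_0$ is.

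On the same event, $\mu(\hat Uv_l)\ge\gamma>|\hat Uv_l-Uv_l|$, so $\hat Uv_l$ and $Uv_l$ lie in one chamber. The labeling thus belongs to the fixed set $\{\operatorname{lab}(Uv_l):\mu(Uv_l)>0\}$, which has at most $D+1$ elements. By Cauchy–Schwarz, two independent runs agree with probability at least $\Pr(\mathcal G)^2/(D+1)$. This is a contradiction. □

## C Proof of Theorem 8

Let $\mathbb F$ be the algebraic closure of $\mathbb F_p$. Since $\mathbb F_p$ is a direct summand of $\mathbb F$, both hypotheses on the characteristic homomorphism remain true over $\mathbb F$. We use these coefficients from now on.

*Step 1 (generic classes).* Let $H\le E$ have rank $i$. The restrictions of $z_1,\dots,z_a$ span the generators of the polynomial part $R_H$ of $H^*(H)$. Viewed as polynomials on $\mathbb F^i$, the restrictions of $z_1^e,\dots,z_a^e$ therefore have no common zero other than $0$.

We choose $\zeta_1,\dots,\zeta_j$ successively in the $\mathbb F$-span of $z_1^e,\dots,z_a^e$, with the following property: for every $H$ of rank $i\ge t$, the common zero set of $\zeta_1,\dots,\zeta_t$ in $\mathbb F^i$ has dimension $i-t$.

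At stage $t$, it suffices that $\zeta_t$ not vanish identically on any irreducible component of the preceding zero sets, for subgroups of rank at least $t$. There are finitely many such components. Each contains a nonzero point, so each excludes only a proper subspace of the span. As $\mathbb F$ is infinite, a choice exists.

If $H$ has rank $i\le j$, then $\zeta_1,\dots,\zeta_i$ restrict to a homogeneous system of parameters of $R_H$. They are thus a regular sequence on $R_H$, and on the free $R_H$-module $H^*(H)$. The quotient $H^*(H)/(\zeta_1,\dots,\zeta_i)$ has top degree $i(e-1)$ when $p=2$, and $2i(e-1)+i$ when $p$ is odd. In both cases this equals $i(q-1)$.

*Step 2 (algebraic spheres).* Work in the derived category of $\mathbb FE$-modules. Tensor products are over $\mathbb F$, with the diagonal action. For a complex $B$ and a subgroup $H\le E$, write
$$\mathcal H^n_H(B)=\operatorname{Hom}_{D(\mathbb FH)}(B,\mathbb F[n]).$$
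Then $\mathcal H_H^*(\mathbb F)=H^*(H)$. Because $E$ acts freely on $M$, its singular chains satisfy $\mathcal H_E^*(C_*M)=H^*(M/E)$. The augmentation $\varepsilon:C_*M\to\mathbb F$ induces the characteristic homomorphism.

Regard $\zeta_t$ as a morphism $\mathbb F\to\mathbb F[q]$, and complete it to a distinguished triangle
$$C_t\xrightarrow{\ \varepsilon_t\ }\mathbb F\xrightarrow{\ \zeta_t\ }\mathbb F[q]\longrightarrow C_t[1].$$
Tensoring with $B$ gives the exact sequence of $H^*(H)$-modules
$$\mathcal H_H^{n-q}(B)\xrightarrow{\pm\zeta_t}\mathcal H_H^n(B)\to\mathcal H_H^n(B\otimes C_t)\to\mathcal H_H^{n-q+1}(B)\xrightarrow{\pm\zeta_t}\mathcal H_H^{n+1}(B).\tag{1}$$

Let $H$ have rank $i\le j$. By regularity, (1) and induction,
$$\mathcal H_H^*(C_1\otimes\dots\otimes C_i)=H^*(H)/(\zeta_1,\dots,\zeta_i),$$
which vanishes above degree $i(q-1)$. By (1) again, each further factor raises the top degree by at most $q-1$. So $C=C_1\otimes\dots\otimes C_j$ satisfies
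$$\mathcal H_H^n(C)=0\quad\text{whenever }n>j(q-1)\text{ and }\operatorname{rank}H\le j.\tag{2}$$

*Step 3 (vanishing on the target).* The singular and oriented simplicial chain complexes of $\Sigma$ are isomorphic in the derived category, compatibly with augmentations. Indeed, the ordered simplicial chain complex maps to both by equivariant quasi-isomorphisms. We write $C_*\Sigma$ for the oriented one.

An orbit of $t$-simplices with stabilizer $H$ contributes the module $\mathbb F[E/H]$ in degree $t$. There is no orientation twist, because a $p$-group has no nontrivial character in characteristic $p$. By Shapiro's lemma,
$$\mathcal H_E^n\big(\mathbb F[E/H][t]\otimes C\big)=\mathcal H_H^{n-t}(C).$$
Filtering $C_*\Sigma$ by skeleta and using (2), we obtain
$$\mathcal H_E^n(C_*\Sigma\otimes C)=0\quad\text{for }n>\dim\Sigma+j(q-1).\tag{3}$$

*Step 4 (factoring the augmentation).* The characteristic homomorphism kills each $\zeta_t$, so $\zeta_t\circ\varepsilon=0$. The triangle then gives a morphism $u_t:C_*M\to C_t$ with $\varepsilon_tu_t=\varepsilon$. The equivariant map gives $u_0:C_*M\to C_*\Sigma$ with $\varepsilon_\Sigma u_0=\varepsilon$.

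The iterated Alexander–Whitney diagonal $\Delta$ is natural, hence equivariant, and it preserves augmentations. Therefore the composite
$$C_*M\xrightarrow{\ \Delta\ }(C_*M)^{\otimes(j+1)}\xrightarrow{u_0\otimes\dots\otimes u_j}C_*\Sigma\otimes C\xrightarrow{\varepsilon_\Sigma\otimes\varepsilon_1\otimes\dots\otimes\varepsilon_j}\mathbb F$$
equals $\varepsilon$. The characteristic homomorphism thus factors through $\mathcal H_E^*(C_*\Sigma\otimes C)$. It is nonzero in degree $N$, so (3) forces $N\le\dim\Sigma+j(q-1)$. □

## D Remaining proofs for Section 5

**The Stiefel manifold.** For $E=\{\pm1\}^m$, the quotient $V/E$ is the manifold of ordered $m$-tuples of orthogonal lines in $\mathbb R^r$. The class $z_i$ maps to the first Stiefel–Whitney class $x_i$ of the $i$th line. This class is pulled back from $\mathbb{RP}^{r-1}$, so $x_i^r=0$.

Choosing the lines one at a time presents $V/E$ as an iterated projective bundle with fibers $\mathbb{RP}^{r-1},\dots,\mathbb{RP}^{r-m}$. By Leray–Hirsch, $x_1^{r-1}x_2^{r-2}\cdots x_m^{r-m}\ne0$, and this class has degree $D$. Hence Theorem 8 applies to $V$ with $N=D$ and $q=r$.

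*Proof of Lemma 9.* Write $L=L(m,r)$. The case $L=1$ is trivial. Otherwise, suppose that $\max_\omega w_\omega(U)>1/L$ for every $U$. At most $k=L-1$ entries of $w(U)$ can exceed $1/L$.

Normalize the vector $((w_\omega(U)-1/L)_+)_\omega$ to have sum one. This gives a continuous equivariant map from $V$ to the complex $\Sigma$ whose simplices are the nonempty subsets of $\Omega$ of size at most $k$.

We have $\dim\Sigma\le k-1$. The stabilizer of a simplex acts freely on its vertices, so its order is at most $k$ and its rank is at most $\lfloor\log_2k\rfloor$. Theorem 8 gives
$$k+(r-1)\lfloor\log_2k\rfloor\ge D+1,$$
which contradicts the minimality of $L$. □

*Proof of the upper bound in Theorem 2.* Take $\mathcal K=\{P_U:U\in V\}$, and fix any $n$ and $R$. Let $w_g(U)$ be the probability of labeling $g$ under $P_U$ when $g_0$ is uniform on $G$:
$$w_g(U)=\frac1{|G|}\sum_{g_0\in G}\Pr\nolimits_{P_{g_0U}}\big(\hat g=gg_0^{-1}\big).$$
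This function is continuous, because $U\mapsto P_U^{\otimes n}$ is continuous in total variation. Reindexing the sum gives $w_{gh^{-1}}(hU)=w_g(U)$ for $h\in G$.

Apply Lemma 9 to $\Omega=G$, with the free action $h\cdot g=gh^{-1}$ of $E\le G$. A minimum over $(g_0,g_0')$ is at most the average, so the resulting $U$ satisfies
$$\operatorname{agr}_n(R,P_U)\le\sum_gw_g(U)^2\le\max_gw_g(U)\le\frac1{L(m,r)}.\qquad\square$$

*Proof of Proposition 7.* The $D+1$ sets $\{P:U(P)v_l\in W\}$ are open by Lemma 13. Each meets an orbit at most once, and together they meet every orbit by Lemma 5.

Conversely, suppose $\mathcal N_1,\dots,\mathcal N_k$ suffice. The sets $O_l=\{U\in V:(G\cdot P_U)\cap\mathcal N_l\ne\emptyset\}$ form an $E$-invariant open cover of $V$. On $O_l$, the unique element $g_l(U)$ with $g_l(U)\cdot P_U\in\mathcal N_l$ is locally constant and satisfies $g_l(hU)=g_l(U)h^{-1}$.

An invariant partition of unity now gives an equivariant map from $V$ to the join of $k$ copies of $G$. This complex has dimension $k-1$ and trivial stabilizers. Theorem 8 with $j=0$ gives $k\ge D+1$. □

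## E Proofs for Section 6

*Proof of Theorem 10.* The lower bound is Theorem 6. For the upper bound, put $a=\lfloor m/2\rfloor$ and $r'=r-(m-a)$. Fix orthonormal vectors $b_1,\dots,b_{m-a}\in\mathbb R^r$, and regard $V_{a,r'}$ as the orthonormal $a$-tuples $(u_i)$ in their orthogonal complement.

Map such a tuple to the matrix with rows $(b_i+u_i)/\sqrt2$ and $(b_i-u_i)/\sqrt2$ for $i\le a$, together with $b_{a+1}$ if $m$ is odd. This matrix lies in $V_{m,r}$, and changing the sign of $u_i$ swaps two of its rows. So $\{\pm1\}^a$ acts through a subgroup of $S_m$. The proof of the upper bound in Theorem 2 now applies to $V_{a,r'}$ and gives $A\le1/L(a,r')$.

Finally,
$$\frac{\dim V_{a,r'}}D=\frac{a\,\big(r-m+\frac{a-1}2\big)}{m\,\big(r-m+\frac{m-1}2\big)}\ge\frac{a(a-1)}{m(m-1)}\longrightarrow\frac14.$$
Combining this with the estimate for $L$ in Theorem 2 gives the asymptotic statement. □

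*Proof of Theorem 11.* The law of $(X,S)$ is the same at $U$ and at $hU$ for $h\in G$, because $(hU)^\top hZ=U^\top Z$. It is also continuous in $U$ in total variation. For $\sigma>0$, this follows from Lemma 3 and the continuity of Gaussian translates. For $\sigma=0$ and $r=m$, it follows from Lemma 3 and the continuity of the action of $O(m)$ on $L^1(\mathbb R^m)$.

Choose a continuous function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[\frac23,\infty)$. Put
$$w_g(U)=\mathbb E_U\,\chi\big(\|\hat U-gU\|_{\rm op}\big).$$
Distinct points of $GU$ are at least $\sqrt2>\frac43$ apart, so $\sum_gw_g\le1$. The map $w$ is continuous and satisfies $w_{gh^{-1}}(hU)=w_g(U)$. Lemma 9 gives the claim. □

*Proof of Theorem 12.* The space $\operatorname{Conf}(m,d)$ retracts equivariantly onto a free $S_m$-cell complex of dimension $N_0=(m-1)(d-1)$ (Blagojević & Ziegler, 2014). Such a complex maps equivariantly to the $(N_0-1)$-connected join of $N_0+1$ copies of $S_m$. Adding the weights over the copies gives a measure with at most $N_0+1$ atoms. Hence $k:=f(m,d)\le N_0+1\le md$.

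For the lower bound, fix an odd prime $p$, and put $a=\lfloor m/p\rfloor$ and $b=(d-1)(p-1)$. For the cyclic action on $\operatorname{Conf}(p,d)$, the kernel of the characteristic homomorphism is exactly $H^{>b}(\mathbb Z/p;\mathbb F_p)$ (Blagojević et al., 2015, Theorem 6.1). By the Künneth formula, $M=\operatorname{Conf}(p,d)^a$ satisfies the hypotheses of Theorem 8 with $N=ab$, $e=b/2+1$ and $q=b+2$.

Place the $a$ configurations in disjoint open balls, each identified with $\mathbb R^d$, and fix the remaining points outside these balls. This maps $M$ into $\operatorname{Conf}(m,d)$ equivariantly for $(\mathbb Z/p)^a\le S_m$. A frame of size $k$ then maps $M$ to a complex of dimension at most $k-1$ whose stabilizers have rank at most $\log_pk$. Theorem 8 gives
$$k-1\ge ab-(b+1)\log_p(md).$$
Divide by $m(d-1)$. Since $b+1\le p(d-1)$ and $\log(md)=o(m)$, we obtain
$$\liminf\frac{f(m,d)}{m(d-1)}\ge1-\frac1p.$$
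The odd prime $p$ was arbitrary, which completes the proof. □
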